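# The Polar of the Mixing Set with Arbitrary Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the polar $\Omega$ of the convex hull of $S=\{(x,y)\in\Re_+\times Z^n : x+B_iy_{ij}\ge b_{ij},\ j\in N_i,\ i\in M\}$, with rational data and $m$ distinct positive capacities $B_i$. Zhao and de Farias described $\Omega$ for divisible capacities and asked for a compact description in the nondivisible case. Join two capacities by an edge when neither divides the other. Let $m_1,\ldots,m_q$ be the sizes of the connected components, from the smallest capacities to the largest, let $\kappa=\max_t m_t$, and let $e=\lceil\frac12\max\{m_1+1,\ldots,m_{q-1}+1,m_q\}\rceil$. Our main result is a linear description of $\Omega$ with additional variables. For fixed $\kappa$ it has $O(mn+n^e)$ inequalities, up to a factor polynomial in $\log n$ and in the bit length of the largest numerator or denominator of a capacity. We prove that, for every divisibility pattern, the exponent $e$ is best possible in the worst case. Hence a family of patterns admits linear descriptions of polynomial size if and only if $\kappa$ is bounded on it. Finally, we show that optimization over $S$ is NP-hard even when deleting one constraint leaves divisible capacities.

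**Keywords:** mixed-integer programming, mixing set, polar, extended formulation, extension complexity

## 1 Introduction

Many of the cutting planes used in mixed-integer programming come from sets with very few kinds of constraints. Marchand and Wolsey [17] showed how much can be obtained from a single constraint $x+y\ge b$. Günlük and Pochet [10] described the convex hull when several such constraints share the continuous variable. Lot-sizing models with several capacities lead to the more general set

$$S=\{(x,y)\in\Re_+\times Z^n : x+B_iy_{ij}\ge b_{ij},\ j\in N_i,\ i\in M\},$$

where $M=\{1,\ldots,m\}$, $N_i=\{1,\ldots,n_i\}$, $n_i\geq 1$, and $n=\sum_i n_i$. We assume that the data are rational and that the $B_i$ are positive and distinct. We write $P=\mathrm{conv}(S)$. The polar $\Omega$ is the set of coefficient vectors of the normalized valid inequalities for $P$, so a most violated cut is found by linear optimization over $\Omega$.

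For divisible capacities, $B_1|\cdots|B_m$, Zhao and de Farias [19] described $\Omega$ with $O(\frac nm(\frac nm+2)^{m-1})$ inequalities. For nondivisible capacities their description can be exponential in the length of the data, even for $m=2$, and they left the existence of a compact one open.

The divisible case has since been settled. Zhao and de Farias [20] gave a polynomial algorithm, Conforti, Di Summa and Wolsey [3] gave an extended formulation of quadratic size, and Conforti and Zambelli [4] found a simpler approach to both. The facets of $P$ are known for two capacities [5, 21]. For arbitrary capacities, Eisenbrand and Rothvoß [8] proved that optimization over $S$ is NP-hard; see [7] for later algorithms. For fixed $m$, polynomiality can be deduced from integer programming in fixed dimension [6, 16] by enumerating one constraint per capacity, at the cost of a factor $\prod_i n_i$. We know of no result that locates the boundary between these cases.

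In this paper we locate that boundary in terms of the divisibility relation, and we find the optimal exponent of $n$. The *pattern* of an instance is the partial order on $M$ in which $i\preceq l$ means $B_l/B_i\in Z$. Its *blocks* are the connected components of the graph that joins incomparable elements. They can be numbered $M_1,\ldots,M_q$ so that each capacity divides all capacities in later blocks (Proposition 1). Let

$$m_t=|M_t|,\qquad \kappa=\max_t m_t,\qquad e=\left\lceil \tfrac12\max\{m_1+1,\ldots,m_{q-1}+1,\ m_q\}\right\rceil .$$

Let $\Delta$ be the largest numerator, in lowest terms, of a ratio $B_i/B_r$ with $i$ and $r$ in the same block. A *description* of $\Omega$ is a linear system, possibly with additional variables, whose solution set projects onto $\Omega$. We denote its number of inequalities by $I(\Omega)$. Logarithms are to base 2.

Our main result is a description with

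$$I(\Omega)\le 2^{O(\kappa^2)}\,(mn+n^e)\,(\log 2n)^{\kappa-1}(\log 2\Delta)^{\kappa}.$$

We complement it with a worst-case lower bound of $n^{e-\varepsilon}$, valid for every pattern and every $\varepsilon>0$, on instances whose numbers have $O(\log n)$ bits. The lower bound uses no complexity assumption.

Divisible capacities have $\kappa=e=\Delta=1$, so the bound is $O(mn)$ and recovers the quadratic size of [3]. For $\kappa\le3$ it is still at most quadratic in $n$, up to the logarithmic factors, however large $m$ is. An example is the sequence of capacities $2,3,12,18,72,108,\ldots$ For a fixed number $m$ of arbitrary capacities, the exponent is at most $\lceil m/2\rceil$, whereas the bound of [19] has exponent $m$ and requires divisibility.

Section 2 derives a recursion over the blocks and a finite description in the original variables. Section 3 gives the compact description, and Section 4 proves the lower bound. Section 5 strengthens the hardness result of [8] and lists open questions.

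## 2 Finite Inequality Description of Ω

In this section we express $\Omega$ through a value function that can be computed one block at a time. We then show that each step involves only the vertices of integer hulls in dimension $m_t$. Counting these vertices extends the description of [19] to arbitrary capacities. We begin with a standard fact about partial orders.

**Proposition 1** *The blocks of a finite partial order can be numbered so that every element of a block precedes every element of each later block.*

**Proof** List the elements in a linear extension. An element listed between two incomparable elements is, by transitivity, incomparable to one of them. Hence the blocks are intervals of the list. Elements of different blocks are comparable, so they are ordered as in the list. □

As in [10, 19], let $\tau_{ij}=\lceil b_{ij}/B_i\rceil$ and $\gamma_{ij}=b_{ij}-(\tau_{ij}-1)B_i\in(0,B_i]$. The recession cone of the rational polyhedron $P$ contains the unit vectors and the direction $x=1$, $y_{ij}=-1/B_i$. Therefore every valid inequality with a nonzero linear part is a positive multiple of an inequality

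$$x+\alpha\ge\sum_{i\in M}\sum_{j\in N_i}\delta_{ij}(\tau_{ij}-y_{ij}),\tag{1}$$

where, writing $\delta_i=\sum_{j}\delta_{ij}$,

$$\delta\ge0,\qquad \sum_{i\in M}\delta_i/B_i\le1.\tag{2}$$

The polar $\Omega$ is the set of all $(\alpha,\delta)$ for which (1) is valid.

For $\delta$ satisfying (2), $t\in\{0,\ldots,q\}$ and $g\in\Re$, let $M_{\le t}=M_1\cup\cdots\cup M_t$ and define

$$f_i(x)=\sum_{j\in N_i}\delta_{ij}\left(\left\lfloor\frac{x-\gamma_{ij}}{B_i}\right\rfloor+1\right),\qquad \sigma_t=1-\sum_{i\in M_{\le t}}\frac{\delta_i}{B_i},$$

$$V_t(g)=\sup_{x\ge g}\Big\{\sum_{i\in M_{\le t}}f_i(x)-x\Big\}.$$

Each $f_i$ is nondecreasing, $V_t$ is finite by (2), and $V_0(g)=-g$. For given $x$, the largest feasible value of $\tau_{ij}-y_{ij}$ is $\lfloor(x-\gamma_{ij})/B_i\rfloor+1$. Thus

$$\Omega=\{(\alpha,\delta):\delta\text{ satisfies (2) and }\alpha\ge V_q(0)\}.\tag{3}$$

For integer $w$ we have $f_i(x+B_iw)=f_i(x)+\delta_iw$. By Proposition 1, it follows that

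$$V_{t-1}(g+B_rw)=V_{t-1}(g)-\sigma_{t-1}B_rw\qquad(r\in M_t,\ w\in Z).\tag{4}$$

Fix $t\ge1$. A *selection* $J=(j_i)_{i\in M_t}$ chooses one index $j_i\in N_i$ for each $i\in M_t$. For $w\in Z^{M_t}$ put $x_i=\gamma_{ij_i}+B_iw_i$. For $r\in M_t$ let

$$W(r,g,J)=\{w\in Z^{M_t}: x_r\ge g,\ \ x_r\ge x_i\ \ \forall i\in M_t-\{r\}\}.$$

Divide the first inequality by $B_r$. Divide the $i$th by $\gcd(B_r,B_i)$, the largest rational of which both capacities are integer multiples. This gives

$$W(r,g,J)=\{w\in Z^{M_t}:Aw\ge c(g,J)\},\tag{5}$$

where the integer matrix $A$ depends only on $r$. With $r$ listed first, $A$ is triangular, with diagonal entries $1$ and $-B_i/\gcd(B_r,B_i)$. So $1\le|\det A|\le\Delta^{m_t-1}$, and the convex hull of (5) is a nonempty pointed polyhedron. We call its vertices the vertices of $W(r,g,J)$. Note that $c(g,J)$ is a sum of vectors, each depending on only one of $g$ and the $j_i$.

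The next recursion is in the spirit of the dynamic program of [4], which treats blocks of size one.

**Proposition 2** *If $\delta$ satisfies (2), then $V_t(g)$ is the maximum of*

$$V_{t-1}(g)+\sum_{i\in M_t}f_i(g)\tag{6}$$

*and of the numbers*

$$V_{t-1}(\gamma_{rj_r})-\sigma_{t-1}B_rw_r+\sum_{i\in M_t}\big(f_i(\gamma_{ij_i})+\delta_iw_i\big)\tag{7}$$

*over all $r\in M_t$, all selections $J$, and all $w\in W(r,g,J)$. It suffices to take the vertices $w$.*

**Proof** By (4), expression (7) equals $V_{t-1}(x_r)+\sum_{i\in M_t}f_i(x_i)$. Every $x\ge x_r$ satisfies $x\ge g$ and $f_i(x)\ge f_i(x_i)$ for $i\in M_t$. Hence (7) is at most $V_t(g)$. The same argument applies to (6).

Conversely, let $x\ge g$. For $i\in M_t$, let $x_i=\gamma_{ij_i}+B_iw_i$ be the largest number of this form that does not exceed $x$. Then $f_i(x)=f_i(x_i)$. Let $x_r$ be the largest $x_i$. If $x_r\ge g$, then $w\in W(r,g,J)$ and $\sum_{i\in M_{\le t}}f_i(x)-x$ is at most (7). Otherwise $f_i(x)=f_i(g)$ for all $i\in M_t$, and it is at most (6).

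Finally, (7) is affine in $w$ and bounded above on $W(r,g,J)$, so its maximum is attained at a vertex. □

We count vertices by the reflection argument of Hayes and Larman [11] and Cook et al. [6]. For $s\ge0$, let $h(s)$ be the least integer $h\ge0$ with $s<2^h$. Let $\ell=1+\lceil\log\Delta\rceil$.

**Lemma 1** *The set $W(r,g,J)$ has at most $\ell^{m_t-1}$ vertices.*

**Proof** Let $w$ be a vertex, with slack $s=Aw-c(g,J)$. For $i\ne r$ we have $s_i<\Delta$, since otherwise $w_i$ could be both increased and decreased by 1. So $h(s_i)$ has at most $\ell$ possible values.

Suppose that a vertex $w'$ with slack $s'$ has $h(s_i')=h(s_i)$ for all $i\ne r$. By symmetry, assume $s_r\ge s_r'$. If $h(s_i)\ge1$, then $2s_i>s_i'$. If $h(s_i)=0$, then $s_i=s_i'$, because their difference is an integer. Hence $2s-s'\ge0$, so $2w-w'$ is feasible. Since $w$ is the midpoint of $w'$ and $2w-w'$, we get $w=w'$. □

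**Theorem 1** *For arbitrary capacities, $\Omega$ is described in the variables $(\alpha,\delta)$ by (2) and at most*

$$\prod_{t=1}^q\Big(1+m_t\,\ell^{m_t-1}\prod_{i\in M_t}n_i\Big)$$

*further inequalities.*

**Proof** The vertices in Proposition 2 do not depend on $\delta$. By induction and Lemma 1, on the domain (2) each $V_t(g)$ is a maximum of affine functions of $\delta$, whose number is at most the product of the first $t$ factors. Now apply (3). □

For divisible capacities the bound is $\prod_i(n_i+1)\le(n/m+1)^m$, which gives the bound of [19].

**Example 1** Consider $x+2y_{11}\ge1$, $x+3y_{21}\ge2$, $x+6y_{31}\ge4$. The blocks have capacities $\{2,3\}$ and $\{6\}$. Proposition 2 gives

$$\begin{aligned}V_1(0)&=\max\{0,\ \delta_1-1,\ \delta_1+\delta_2-2,\ 3\delta_1+2\delta_2-5\},\\ V_1(4)&=\max\{2\delta_1+\delta_2-4,\ 3\delta_1+2\delta_2-5\},\\ V_2(0)&=\max\{V_1(0),\ V_1(4)+\delta_3\}.\end{aligned}$$ □

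## 3 Compact Inequality Description of Ω

In this section we reduce the size of the description in two stages. First, new variables for the values $V_t(g)$ turn the product in Theorem 1 into a sum. Second, we halve the exponent within each block. Lemma 2 splits each vertex into two parts, each determined by half of the indices, and Lemma 3 combines the parts without listing all pairs. Theorem 2 collects the result.

Let $\Gamma_t=\{0\}\cup\{\gamma_{ij}:i\notin M_{\le t},\ j\in N_i\}$. We introduce a variable $v_{t,g}$ for $1\le t<q$ and $g\in\Gamma_t$, and we put $v_{0,g}=-g$ and $v_{q,0}=\alpha$. For $1\le t\le q$ and $g\in\Gamma_t$, consider

$$v_{t,g}\ge v_{t-1,g}+\sum_{i\in M_t}f_i(g),\tag{8}$$

$$v_{t,g}\ge v_{t-1,\gamma_{rj_r}}-\sigma_{t-1}B_rw_r+\sum_{i\in M_t}\big(f_i(\gamma_{ij_i})+\delta_iw_i\big).\tag{9}$$

There is one inequality (9) for each $r\in M_t$, each selection $J$, and each $w\in W(r,g,J)$. All these inequalities are linear in $(\alpha,\delta,v)$.

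**Proposition 3** *Take (2), all inequalities (8), and any subfamily of (9) that includes those for which $w$ is a vertex. The solution set of this system projects onto $\Omega$.*

**Proof** If $(\alpha,\delta)\in\Omega$, set $v_{t,g}=V_t(g)$ for $t<q$. By Proposition 2 and (3), all of (8) and (9) hold. Conversely, Proposition 2 and induction on $t$ show that every solution has $v_{t,g}\ge V_t(g)$. In particular, $\alpha\ge V_q(0)$. □

**Example 1 (Continued)** The polar is the projection of the system formed by (2) and

$$\begin{aligned}&v_{1,0}\ge0,\quad v_{1,0}\ge\delta_1-1,\quad v_{1,0}\ge\delta_1+\delta_2-2,\quad v_{1,0}\ge3\delta_1+2\delta_2-5,\\ &v_{1,4}\ge2\delta_1+\delta_2-4,\quad v_{1,4}\ge3\delta_1+2\delta_2-5,\\ &\alpha\ge v_{1,0},\quad \alpha\ge v_{1,4}+\delta_3.\end{aligned}$$ □

The next lemma rounds in a reduced basis, as in Babai [1] and in Kannan's work on parametric integer programming [14]. We use the following result of Lenstra, Lenstra and Lovász [15]. A rational lattice has a basis $u_1,\ldots,u_k$, computable in polynomial time, whose Gram–Schmidt coefficients satisfy $|\mu_{lj}|\le1/2$ and whose Gram–Schmidt vectors satisfy $\|u_j^*\|\ge2^{-(j-1)/2}\|u_1\|$.

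**Lemma 2** *Let $A$ be a nonsingular $k\times k$ integer matrix and $D=|\det A|$. There is a list of at most $(1+\lceil\log D\rceil)^k(2\cdot3^k+1)^k$ pairs $(U,d)$, with $U$ unimodular and $d\in Z^k$, with the following property. For all $c',c''\in\Re^k$, every vertex of $\mathrm{conv}\{w\in Z^k:Aw\ge c'+c''\}$ equals*

$$U\lfloor(AU)^{-1}c'\rfloor+U\big(\lfloor(AU)^{-1}c''\rfloor+d\big)\tag{10}$$

*for some pair in the list. For fixed $k$, the list is computable in polynomial time.*

**Proof** For each $h\in\{0,\ldots,\lceil\log D\rceil\}^k$, let $H=\mathrm{diag}(2^{-h_i})$. Choose a unimodular $U$ such that the columns $u_1,\ldots,u_k$ of $HAU$ form a reduced basis. List $(U,d)$ for all integer $d$ with $\|d\|_\infty\le3^k$.

Let $w$ be a vertex and $s=Aw-c'-c''$. No nonzero integer vector $z$ satisfies $|Az|\le s$ componentwise, since $w\pm z$ would both be feasible. The columns of $DA^{-1}$ are integral, so $s_i<D$ for all $i$. We may therefore take $h_i=h(s_i)$, with the corresponding $H$ and $U$.

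Suppose that $z$ is integral and $\|HAz\|_\infty\le1/2$. If $h_i\ge1$, then $|(Az)_i|\le2^{h_i-1}\le s_i$. If $h_i=0$, then $(Az)_i=0$ by integrality. So $z=0$. It follows that $\|u_1\|>1/2$, and $\|u_j^*\|>2^{-(k+1)/2}$ for all $j$.

Let $\xi=U^{-1}w-(AU)^{-1}(c'+c'')$. Then $\sum_j\xi_ju_j=Hs$ has norm at most $\sqrt k\le2^{(k-1)/2}$. Taking its component along $u_j^*$ gives

$$\Big|\xi_j+\sum_{l>j}\mu_{lj}\xi_l\Big|\le2^k.$$

Backward induction yields $|\xi_j|\le2^k(3/2)^{k-j}\le2\cdot3^{k-1}$. The integer vector $d=U^{-1}w-\lfloor(AU)^{-1}c'\rfloor-\lfloor(AU)^{-1}c''\rfloor$ differs from $\xi$ by less than 2 in each coordinate. Hence $\|d\|_\infty\le3^k$. □

Splitting the indices into halves is the meet-in-the-middle idea of Horowitz and Sahni [12]. To recombine the halves we use the standard binary decomposition of a dominance relation; see Bentley [2].

**Lemma 3** *Let $\mathcal I'$ and $\mathcal I''$ be disjoint nonempty sets with $N$ elements in total. For each element $I$, let $s(I)\in\Re^k$ be a constant vector and $\psi(I)$ an affine function of some variables. The system*

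$$\psi(I')+\psi(I'')\le0\quad\text{for all }I'\in\mathcal I',\ I''\in\mathcal I''\text{ with }s(I')+s(I'')\ge0\tag{11}$$

*is the projection of a system with at most $2N\lceil\log N\rceil^{k-1}$ inequalities.*

**Proof** For each coordinate $i$, sort the $N$ numbers $s_i(I')$ and $-s_i(I'')$ increasingly, placing elements of $\mathcal I''$ first in ties. Write the ranks $0,\ldots,N-1$ as binary strings of length $\lceil\log N\rceil$. Then $s_i(I')+s_i(I'')\ge0$ iff $I'$ has the larger $i$th rank. This holds iff, for some string $\omega_i$, the rank of $I'$ begins with $\omega_i1$ and that of $I''$ with $\omega_i0$.

For each tuple $(\omega_1,\ldots,\omega_{k-1})$, form the group of all $I'$ and $I''$ whose first $k-1$ ranks begin in this way. Each element belongs to at most $\lceil\log N\rceil^{k-1}$ groups. A pair occurs in (11) iff it lies in a common group and $I'$ has the larger $k$th rank.

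In each group, introduce one variable $\theta_I$ per element. Require these variables to be nonincreasing in the $k$th rank, and impose $\psi(I')\le\theta_{I'}$ and $\theta_{I''}\le-\psi(I'')$. This takes at most two inequalities per element of the group, and it implies (11).

Conversely, suppose that (11) holds. Let $\theta_I$ be the largest $\psi(I')$ over the $I'$ in the group whose $k$th rank is at least that of $I$. If there is no such $I'$, use one sufficiently negative constant. These values satisfy the new system. □

**Theorem 2** *For arbitrary rational data with positive capacities, $\Omega$ has a description with additional variables for which*

$$I(\Omega)\le2^{O(\kappa^2)}\,(mn+n^e)\,(\log2n)^{\kappa-1}(\log2\Delta)^\kappa .$$

*For fixed $\kappa$, it can be constructed in polynomial time.*

**Proof** Fix $t$ and $r\in M_t$, and let $k=m_t$. Let $I'$ consist of $g\in\Gamma_t$ and $\lfloor k/2\rfloor$ of the indices $j_i$. Let $I''$ consist of the other $\lceil k/2\rceil$ indices. In (5) we can write $c(g,J)=c'(I')+c''(I'')$.

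For a pair $(U,d)$ from Lemma 2, the vector (10) has the form $w=w'(I')+w''(I'')$. It belongs to $W(r,g,J)$ iff

$$\big(Aw'(I')-c'(I')\big)+\big(Aw''(I'')-c''(I'')\big)\ge0.$$

Every term of (9) either is linear in $w$ or depends on only one of $g$ and the $j_i$. So, for this $w$, inequality (9) has the form $\psi(I')+\psi(I'')\le0$. By Lemma 3 we can impose it for exactly those $(I',I'')$ for which $w\in W(r,g,J)$.

We do this for all $t$, $r$ and $(U,d)$. By Lemma 2, every vertex is included. After adding the $O(mn)$ inequalities (2) and (8), Proposition 3 shows that we have a description of $\Omega$.

It remains to count. Let $\nu_t=\sum_{i\in M_t}n_i$. We have $|\Gamma_t|\le n$ for $t\ge1$, and $|\Gamma_q|=1$. So the number $N$ in Lemma 3 is at most

- $2n$, if $k=1$;
- $2n\nu_t^{\lfloor k/2\rfloor}\le2\nu_tn^{e-1}$, if $k\ge2$ and $t<q$;
- $2n^{\lceil k/2\rceil}\le2n^e$, if $t=q$.

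These bounds sum over the blocks to at most $2mn+4n^e$. Each block has at most $\kappa$ choices of $r$. Since $|\det A|\le\Delta^{k-1}$, each $r$ has at most $2^{O(\kappa^2)}(\log2\Delta)^\kappa$ pairs $(U,d)$. Finally, $\log N=O(\kappa\log2n)$. The bound follows. For fixed $\kappa$, all steps take polynomial time. □

Thus, for fixed $\kappa$ and arbitrary $m$, a most violated inequality (1) is found by one linear program of polynomial size. By (3), minimizing $\alpha$ for given $\delta$ also solves the optimization problem over $S$.

## 4 Lower Bound for Descriptions of Ω

In this section we show that the exponent $e$ cannot be lowered for any pattern. We first construct capacities with a prescribed pattern and convenient residues (Lemmas 4 and 5). We use them to embed an arbitrary multiple-choice subset sum problem in a face of $P$ (Proposition 4). We then prove a covering bound for one such problem (Lemma 6), and conclude with Theorem 3.

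Let $\preceq$ be a partial order on $\{1,\ldots,k\}$ with a single block, numbered so that $l\prec i$ implies $l<i$. For distinct numbers $c_1,\ldots,c_k$, put

$$\beta_i(z)=\prod_{l\preceq i}(z-c_l),\qquad C_i(z)=\prod_{l\not\preceq i}(z-c_l).$$

We have $C_i(c_l)\ne0$ iff $l\preceq i$. So the matrix $(C_i(c_l))$ is triangular and nonsingular, and the $C_i$ form a basis of the polynomials of degree less than $k$. Define $\lambda$ by

$$\sum_{i=1}^k\lambda_iC_i(z)=1.\tag{12}$$

The next lemma is where we use that a block is connected.

**Lemma 4** *One can find in polynomial time distinct $c_1,\ldots,c_k\in\{1,\ldots,2k^2\}$ for which all $\lambda_i$ are nonzero.*

**Proof** Start from any distinct values, and suppose that some coefficient vanishes. Since $\lambda\ne0$ and there is only one block, there are incomparable $j$ and $j'$ with $\lambda_j=0$ and $\lambda_{j'}\ne0$. By linear independence, $Q=1-\sum_{i\succ j}\lambda_iC_i$ is not the zero polynomial.

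Now vary $c_j$ alone. Evaluating (12) at the points $c_l$ with $l\succ j$ gives a nonsingular triangular system for the $\lambda_i$ with $i\succ j$. Neither this system nor the polynomials $C_i$ with $i\succ j$ involve $c_j$. Hence $Q$ stays fixed. Evaluating (12) at $c_j$ gives $\lambda_jC_j(c_j)=Q(c_j)$. Thus $\lambda_j$ is not identically zero as a function of $c_j$.

The entries $C_i(c_l)$ have degree at most $k-1$ in $c_j$ if $l=j$, and at most 1 otherwise. By Cramer's rule, each $\lambda_i$ has a numerator of degree at most $2k-2$ in $c_j$. We exclude the other $c_l$, and the roots of the numerators of $\lambda_j$ and of the currently nonzero $\lambda_i$. This excludes at most $k-1+k(2k-2)<2k^2$ values. Any remaining value increases the number of nonzero coefficients, so at most $k$ such steps suffice. □

**Lemma 5** *Given an integer $R\ge1$, one can compute in time polynomial in $k$ and $\log 2R$ pairwise coprime integers $p_i\ge2$, and integers $\xi_i$, $\rho_{il}$ (for $l\prec i$), $\mu_i\ne0$ and $D>0$, with the following properties. Let*

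$$G_i=\prod_{l\prec i}p_l,\qquad B_i=p_iG_i,\qquad L=\prod_{l=1}^kp_l.$$

*(a) Modulo $B_i$, we have $\xi_i\equiv\mu_iG_i$, $\ \xi_l\equiv\rho_{il}$ if $l\prec i$, and $\xi_l\equiv0$ if $l\not\preceq i$.*

*(b) $R|\rho_{il}|<G_i$, $\ R|\mu_i|<p_i$, $\ R|\xi_i-D|<D$, and $RD<L$.*

*For a fixed order, all these integers have $O(\log2R)$ bits.*

**Proof** Multiply the $c_l$ of Lemma 4 by $F=(2k^2)!$. This multiplies each $\lambda_i$ by a power of $F$, so all remain nonzero.

For a polynomial $X$ of degree less than $k$, let $\Lambda_i(X)$ be the coefficient of $z^{-1}$ in the expansion of $X/\beta_i$ at infinity. It equals the coefficient of $z^{\deg\beta_i-1}$ in the remainder of $X$ modulo $\beta_i$. By partial fractions,

$$\Lambda_i(X)=\sum_{l\preceq i}X(c_l)/\beta_i'(c_l).$$

These functionals are triangular in the values $X(c_l)$. Hence they have a dual basis $E_1,\ldots,E_k$, and $E_i(c_l)=0$ unless $l\succeq i$.

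Dividing (12) by $\prod_l(z-c_l)$ gives $\sum_i\lambda_i/\beta_i=1/\prod_l(z-c_l)$. So the coefficient of $z^{k-1}$ in $X$ is $\sum_i\lambda_i\Lambda_i(X)$. For $E_i$ this coefficient is $\lambda_i$. Choose a positive integer $H$ such that all $X_i=HE_i/\lambda_i$ have integer coefficients. Each $X_i$ has leading term $Hz^{k-1}$.

Since $\beta_i$ is monic, the remainder of $X_l$ modulo $\beta_i$ has integer coefficients, and so does the quotient. There are three cases.

- If $l\not\preceq i$, the remainder is zero, because $X_l$ vanishes at all roots of $\beta_i$.
- If $l\prec i$, it has degree at most $\deg\beta_i-2$, because $\Lambda_i(X_l)=0$.
- If $l=i$, it vanishes at $c_u$ for all $u\prec i$. It therefore equals $\mu_i\prod_{u\prec i}(z-c_u)$, where $\mu_i=H/\lambda_i$ is a nonzero integer.

Take a large integer $T\equiv1\pmod F$. Put $p_l=T-c_l$, $\xi_l=X_l(T)$ and $D=HT^{k-1}$, and let $\rho_{il}$ be the value at $T$ of the remainder in the second case. Then (a) holds.

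A prime that divides two of the $p_l$ divides their difference, which is $F$ times a nonzero integer of absolute value less than $2k^2$. So it divides $F$. This is impossible because $p_l\equiv1\pmod F$.

Each inequality in (b) has the form $R|\varphi(T)|<\psi(T)$, for integer polynomials with $\deg\varphi<\deg\psi$, where $\psi$ has a positive leading coefficient. All of them hold once $T$ exceeds $R+1$ times the sum of the absolute values of all coefficients involved. The claims on time and size follow. □

Given integer weights $a_{ij}$, $j\in N_i$, for $i$ in some set of classes, let $K(a)$ be the convex hull of the incidence vectors of the selections $J$ with $\sum_ia_{ij_i}=0$.

**Proposition 4** *Fix a partial order on $M$ and one of its blocks $M_t$. Let the classes be the elements of $M_t$, optionally together with one element $*$ of a later block. Suppose that the weights within each class are distinct and that $|a_{ij}|\le\bar a$, where $\bar a\ge1$ is an integer.*

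*One can construct in polynomial time an instance with this pattern such that an affine map sends a proper face of $P$ onto $K(a)$. The instance has $n_i$ constraints for each class $i$ and one for every other capacity. For a fixed pattern, its numbers have $O(\log2\bar a)$ bits.*

**Proof** *The instance.* Number $M_t$ as $1,\ldots,k$ along a linear extension, and apply Lemma 5 with $R=2(k+1)\bar a$. To the elements $l\notin M_t$ assign, as $p_l$, the smallest distinct primes that do not divide $L$. For all $i\in M$ set

$$B_i=\prod_{l\preceq i}p_l\Big/\prod_{l\in M_{\le t-1}}p_l.$$

These capacities have the required pattern. They agree with those of Lemma 5 on $M_t$, and $B_*$ is an integer multiple of $L$. Put

$$b_{ij}=\lfloor D/2\rfloor+\mu_ia_{ij}G_i-\lfloor G_i/2\rfloor\quad(i\in M_t),\qquad b_{*j}=-Da_{*j},$$

and give the remaining constraints right-hand side 0.

By (b), the right-hand sides of a class $i$ are distinct and lie in an interval shorter than $B_i$. Consecutive points of $\{b_{ij}:j\in N_i\}+B_iZ$ are at least $G_i$ apart for $i\in M_t$, and at least $D$ apart for $i=*$. Let $d_i(x)$ be the distance from $x$ to the largest such point not exceeding $x$.

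*Mixing inequalities.* Number the constraints of class $i$ so that $b_{i1}<\cdots<b_{in_i}$, and put $b_{i0}=b_{in_i}-B_i$. Define

$$\eta_i(x,y)=x-b_{in_i}+\sum_{j\in N_i}(b_{ij}-b_{i,j-1})y_{ij},$$

$$z_{ij}=y_{i,j+1}-y_{ij}\quad(j<n_i),\qquad z_{in_i}=1+y_{i1}-y_{in_i}.$$

Here $\eta_i\ge0$ is a mixing inequality of [10]. Call $y_i$ *minimal* if $y_{ij}=\lceil(b_{ij}-x)/B_i\rceil$ for all $j$. Suppose that $x-d_i(x)=b_{ij}+B_iw$ with $w\in Z$. Then the minimal $y_i$ equals $-w$ in positions $1,\ldots,j$ and $1-w$ in the others. Substitution gives, on $S$,

$$\eta_i(x,y)\ge d_i(x),\quad\text{with equality iff }y_i\text{ is minimal.}\tag{13}$$

In the case of equality, $z_i=(z_{i1},\ldots,z_{in_i})$ is the $j$th unit vector.

*Residues.* For a selection $J$ on $M_t$, abbreviate $a_l=a_{lj_l}$ and put

$$x(J)=\lfloor D/2\rfloor+\sum_{l=1}^ka_l\xi_l,$$

$$r_i(J)=\lfloor G_i/2\rfloor+\sum_{l\in M_t,\ l\prec i}\rho_{il}a_l,\qquad r_*(J)=\lfloor D/2\rfloor+\sum_{l=1}^k(\xi_l-D)a_l.$$

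By Lemma 5, $0\le r_i(J)<G_i$, $\ 0\le r_*(J)<D$, and

$$x(J)\equiv b_{ij_i}+r_i(J)\pmod{B_i},\qquad x(J)=D\sum_{l=1}^ka_l+r_*(J).\tag{14}$$

Replacing $a_l$ by $\sum_ja_{lj}z_{lj}$ turns $r_i$ and $r_*$ into affine functions of $y$. Let $\varphi_i=\eta_i-r_i$ for $i\le k$. Let $\varphi_{k+1}=\eta_*-r_*$ if the class $*$ is used, and $\varphi_{k+1}=x-r_*$ otherwise. Put $S_0=S$ and $S_i=\{(x,y)\in S_{i-1}:\varphi_i=0\}$.

*The first $k$ faces.* We claim, for $1\le i\le k$, that $\varphi_i\ge0$ on $S_{i-1}$, and that $S_i$ consists of the points of $S$ such that, for some $J$,

$$x\equiv x(J)\pmod{B_l}\ \text{ and }\ y_l\text{ is minimal},\qquad l=1,\ldots,i.\tag{15}$$

Consider a point satisfying (15). By (14) and the spacing of the right-hand sides, $d_l(x)=r_l(J)$ and $z_l$ is the $j_l$th unit vector for all $l\le i$. So the point belongs to $S_i$.

Conversely, take a point of $S_{i-1}$, with a selection $J$ given by induction. The affine function $r_i$ has value $r_i(J)$ there. If $i$ is a minimal element of the block, then $r_i(J)=0\le d_i(x)$. Otherwise $x-x(J)$ is an integer multiple of $p_l$ for every $l\prec i$ in the block, and hence of $G_i$. All $b_{ij}$ are congruent modulo $G_i$, so $d_i(x)\equiv r_i(J)\pmod{G_i}$. Again $d_i(x)\ge r_i(J)$. By (13), $\varphi_i\ge0$.

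If equality holds, then $y_i$ is minimal and $x\equiv b_{ij}+r_i(J)\pmod{B_i}$ for some $j$. Replace $j_i$ by $j$. This changes neither $r_i(J)$ nor $x(J)$ modulo $B_l$ for $l<i$, so (15) holds. The claim is proved.

*The last face.* On $S_k$ we have $x\equiv x(J)\pmod L$. Suppose that $*$ is used, and let $j$ satisfy $x-d_*(x)\equiv b_{*j}\pmod{B_*}$. Put $s=a_{*j}+\sum_la_l$. By (14),

$$d_*(x)\equiv Ds+r_*(J)\pmod L.$$

We have $|s|\le R/2$, $RD<L$ and $0\le r_*(J)<D$. So the least nonnegative residue of the right-hand side is at least $r_*(J)$, with equality only if $s=0$. Hence $\varphi_{k+1}\ge0$ on $S_k$, and at every point of $S_{k+1}$ the vector $z$ is the incidence vector of a selection of weight zero.

Every such selection is obtained, by taking $x=x(J)+B_*\ge0$ and $y$ minimal. If $*$ is not used, the same argument applies with $x$ in place of $d_*(x)$ and $s=\sum_la_l$; a selection of weight zero is then obtained at $x=x(J)=r_*(J)$.

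Thus $\mathrm{conv}(S_{k+1})$ is a face of $P$, and $z$ maps it onto $K(a)$. The face is proper because $\varphi_1$ is not constant on $P$. □

We now need weights for which $K(a)$ is hard to describe. We use the rectangle covering method of Yannakakis [18] and the collision estimate behind the leftover hash lemma [13]. Bounded independence has recently been used in [22] to obtain exponential bounds for knapsack and other polytopes. We need only an auxiliary bound for a fixed number of classes, and we prove it directly. We also use the sunflower lemma of Erdős and Rado [9]: among more than $Q!(s-1)^Q$ distinct sets of size $Q$, there are $s$ whose pairwise intersections all coincide.

Let $e\ge2$ and $k=2e-1$, and let $\mathbb F$ be a prime field with more than $k$ elements. Let $\mathcal C\subseteq\mathbb F^k$ be the Reed–Solomon code formed by the values at $1,\ldots,k$ of the polynomials of degree less than $e$. A nonzero word $u$ has support of size $|u|\ge e$. Hence the supports of any two nonzero words intersect.

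Call a real function of a matrix $X$ *additive* if it has the form $\sum_ig_i(X_i)$, where $X_i$ is the $i$th row.

**Lemma 6** *Let $\mathcal H$ be a set of $k\times\nu$ matrices whose columns lie in $\mathcal C$. Let $\mathcal R$ be a family of subsets of $\mathcal H$ with the following property: if an additive function is nonnegative on $\mathcal H$ and positive at $X\in\mathcal H$, then it is positive throughout some member of $\mathcal R$ that contains $X$. Then $|\mathcal R|\ge c|\mathcal H|$, where $c>0$ depends only on $e$ and $\mathbb F$.*

**Proof** *Step 1: a family of additive functions.* Let $Q=|\mathbb F|^k$. Give each nonzero word $u$ its own group of $2kQ+1$ positions, and let $T$ be the total number of positions. Let $Z^u$ be the $k\times T$ matrix whose columns are $u$ in the group of $u$ and zero elsewhere. Let $Z^0=0$.

Call two vectors of $\mathbb F^T$ *close* if they differ in at most $2Q$ positions. For fixed $i$, distinct vectors among the rows $Z_i^u$ differ in more than $4Q$ positions. So each vector is close to at most one of them, and we can define

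$$g_i(w)=\begin{cases}-1/|u|&\text{if }w\text{ is close to a nonzero row }Z_i^u,\\0&\text{if }w\text{ is close to }0,\\k&\text{otherwise,}\end{cases}\qquad g(Z)=1+\sum_{i=1}^kg_i(Z_i).$$

We claim that $g(Z)\ge0$ whenever the columns of $Z$ lie in $\mathcal C$. This is clear if some term equals $k$. Otherwise, round each row to the vector to which it is close. At most $2kQ$ columns change, so every group contains an unchanged column.

Each rounded row is supported in at most one group. If nonzero rounded rows came from two different words, unchanged columns in their two groups would be nonzero words with disjoint supports. This is impossible. So all negative terms come from one word $u$, and there are at most $|u|$ of them. The claim follows.

Moreover, $g(0)=1$, and $g(Z)=0$ if $Z$ differs from some $Z^u$, $u\ne0$, in at most $2Q$ columns. Thus, for $X\in\mathcal H$ and $Y\in\mathbb F^{\nu\times T}$, the function

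$$g_{X,Y}(X')=g\big((X'-X)Y\big)$$

is additive, nonnegative on $\mathcal H$, and positive at $X$. For $\mathcal A\subseteq\mathcal H$, let $\pi(X,\mathcal A)$ be the probability, for uniformly random $Y$, that $g_{X,Y}$ is positive throughout $\mathcal A$.

*Step 2: every nonempty $\mathcal A$ contains an $X$ with $\pi(X,\mathcal A)\le C/|\mathcal A|^2$,* where $C$ depends only on $e$ and $\mathbb F$. We may assume $|\mathcal A|>Q^Q$. Apply the sunflower lemma to the sets $\{(\phi,\phi X):\phi\in\mathbb F^k\}$, $X\in\mathcal A$, with $\phi$ a row vector. We obtain $\mathcal A'\subseteq\mathcal A$ of size $s=\lceil|\mathcal A|^{1/Q}/Q\rceil\ge2$ on which every map $X\mapsto\phi X$ is either constant or injective.

All differences of distinct members of $\mathcal A'$ then have the same left kernel. So they have the same column space $\mathcal U\subseteq\mathcal C$, and $\mathcal U\ne\{0\}$. Fix $X\in\mathcal A'$ and a nonzero $u\in\mathcal U$.

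Let $\mathcal A''\subseteq\mathcal A'$ be nonempty, and let $y\in\mathbb F^\nu$ be uniformly random. For $w\in\mathcal U$, let $p(w)$ be the fraction of $X'\in\mathcal A''$ with $(X'-X)y=w$. Two distinct members give the same value with probability $1/|\mathcal U|$. Therefore

$$\mathbb E\sum_{w\in\mathcal U}\Big(p(w)-\frac1{|\mathcal U|}\Big)^2=\mathbb E\sum_{w\in\mathcal U}p(w)^2-\frac1{|\mathcal U|}\le\frac1{|\mathcal A''|}.$$

Since $|\mathcal U|\le Q$, Markov's inequality shows that some $p(w)$ is below $1/(2Q)$ with probability at most $(2Q)^2/|\mathcal A''|$.

Now reveal the columns $y_1,\ldots,y_T$ of $Y$ in turn, starting from the set $\mathcal A'$. At step $j$, keep the members $X'$ for which $(X'-X)y_j$ is the $j$th column of $Z^u$, provided they form at least a fraction $1/(2Q)$ of the current set. Otherwise, declare a failure and keep a largest class of members with equal value.

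The current set is always nonempty and has size at least $s/(2Q)^T$. So, given the past, each step fails with probability at most $(2Q)^{T+2}/s$. The probability of $2Q$ or more failures is at most

$$2^T\left(\frac{(2Q)^{T+2}}s\right)^{2Q}\le\frac C{|\mathcal A|^2}.$$

If there are fewer failures, every surviving $X'$ has $g_{X,Y}(X')=0$. This completes Step 2.

*Step 3: counting.* The probability $\pi(X,\mathcal A)$ can only increase when $\mathcal A$ shrinks. Removing the elements supplied by Step 2 one at a time, we obtain

$$\sum_{X\in\mathcal A}\pi(X,\mathcal A)\le C\sum_{j\ge1}j^{-2}\le2C.$$

By hypothesis, for each $X\in\mathcal H$ the sum of $\pi(X,\mathcal A)$ over the members $\mathcal A\in\mathcal R$ containing $X$ is at least 1. Summing over $X$ gives $|\mathcal H|\le2C|\mathcal R|$. □

**Theorem 3** *Fix any finite partial order, with exponent $e$, and any $\varepsilon>0$. There are instances with this pattern, with $n$ arbitrarily large and with numbers of $O(\log n)$ bits, for which every description of $\Omega$ has at least $n^{e-\varepsilon}$ inequalities.*

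**Proof** The polyhedron $\Omega$ has dimension $n+1$ and contains no line, so every description has at least $n+1$ inequalities. This settles $e=1$. Let $e\ge2$ and $k=2e-1$.

For integers $b$ and $\nu$, let $\mathcal H$ be the set of $k\times\nu$ matrices with entries in $\{0,\ldots,b-1\}$ in which every column has vanishing $e$th differences. Each row has $N=b^\nu$ possible values. Every polynomial of degree less than $e$ with integer coefficients in $[0,\lfloor b/k^e\rfloor)$ gives an admissible column. So we can fix $b$ large enough that, for all $\nu$,

$$|\mathcal H|\ge\lfloor b/k^e\rfloor^{e\nu}\ge N^{e-\varepsilon/2}.$$

Reduce the entries modulo a fixed prime larger than $b$ and $k$. This is injective, and by Newton's interpolation formula the columns become words of $\mathcal C$. So Lemma 6 applies to $\mathcal H$.

The set $\mathcal H$ is defined by $\nu(k-e)$ homogeneous equations, whose left-hand sides are integers of absolute value less than $2^eb$. Multiply them by successive powers of $2^eb$ and add. The result is one equivalent equation $\sum_ia_i(X_i)=0$, with weights of $O(\log N)$ bits. Each $a_i$ is injective: every entry occurs in some equation, and changing one row changes each left-hand side by less than $2^eb$.

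By the definition of $e$, some block provides at least $k$ classes in Proposition 4, counting $*$ if the block is not the last. Use the weights $a_i$ for $k$ of them, and give any other class the single weight 0. We obtain an instance with $kN\le n\le kN+m$ and numbers of $O(\log n)$ bits. It has a nonempty proper face $P'$ that $z$ maps onto $K(a)$, and the vertices of $K(a)$ correspond to $\mathcal H$. For each $X\in\mathcal H$, choose a point $(x^X,y^X)\in P'$ that is mapped to the vertex of $X$.

Consider a description of $\Omega$ with $I$ inequalities, having slacks $s_1,\ldots,s_I$, and put $s_0=1$. The slack of (1) at $(x^X,y^X)$ is an affine function of $(\alpha,\delta)$ that is nonnegative on $\Omega$. By Farkas' lemma, there are numbers $\theta_l(X)\ge0$ such that, on the solution set of the description,

$$x^X+\alpha-\sum_{i,j}\delta_{ij}(\tau_{ij}-y_{ij}^X)=\sum_{l=0}^I\theta_l(X)s_l.\tag{16}$$

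Let $\mathcal R$ consist of the sets $\mathcal A_l=\{X:\theta_l(X)>0\}$, $l=0,\ldots,I$.

Let $g$ be additive and nonnegative on $\mathcal H$. It is an affine function of $z$, so it defines a valid inequality for $P'$. Add to it a sufficiently large multiple of an inequality defining $P'$. The result is valid for $P$, has a nonzero linear part, and has the same slack on $P'$. It is therefore a positive multiple of (1) for some $(\alpha,\delta)\in\Omega$.

Extend this point to a solution of the description. By (16), $g(X)$ is a fixed positive multiple of $\sum_l\theta_l(X)s_l$. If $g(X)>0$, then $\theta_l(X)s_l>0$ for some $l$. So $X\in\mathcal A_l$ and $g$ is positive throughout $\mathcal A_l$.

Lemma 6 now gives $I+1\ge cN^{e-\varepsilon/2}$. Hence $I\ge n^{e-\varepsilon}$ for all large $\nu$. □

For these instances, Theorem 2 gives $O(n^e(\log n)^{2\kappa-1})$ inequalities. So $e$ is the exact exponent for every pattern.

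**Corollary 1** *Let $\mathcal F$ be a family of finite partial orders. The instances with pattern in $\mathcal F$ have descriptions of $\Omega$ of size bounded by a polynomial in the input length if and only if $\kappa$ is bounded on $\mathcal F$.*

**Proof** Sufficiency is Theorem 2. For necessity, note that $e\ge\kappa/2$ and that the instances of Theorem 3 have input length $O(n\log n)$. □

## 5 Complexity of Optimization and Further Research

In this section we use Proposition 4 to strengthen the NP-hardness theorem of Eisenbrand and Rothvoß [8]. We then mention some open questions.

**Theorem 4** *Let $\mathcal F$ be a family of partial orders from which, given $k$, one can generate a member with $\kappa\ge k$ in time polynomial in $k$. Linear optimization over $S$ is NP-hard for instances with pattern in $\mathcal F$ and all $n_i\le2$. It is also NP-hard for instances in which deleting one constraint leaves divisible capacities.*

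**Proof** Take a subset sum instance with positive items $a_1,\ldots,a_{k'}$ and target $a_0$, and a pattern with a block of size $k\ge k'+1$. Use the weights $\{0,a_i\}$ for $k'$ classes, $\{-a_0\}$ for one class, and $\{0\}$ for the rest. Apply Proposition 4 without the class $*$. The subset sum instance is solvable iff $S_{k+1}\ne\emptyset$.

The variables outside the block occur in no $\varphi_i$, and their constraints can always be satisfied. We may thus ignore them. The remaining data are integral.

Every point of $S$ is then a *base point* plus a nonnegative combination of *directions*. A base point has $x\in\{0,\ldots,L-1\}$ and $y$ minimal. The directions are the unit vectors and the vector $x=L$, $y_{ij}=-L/B_i$.

At each base point, the first nonzero value among $\varphi_1,\ldots,\varphi_{k+1}$, if any, is positive. The same holds for their linear parts at each direction, as one sees by adding large integer multiples of the direction to a point of $S_k$. All these values are integers. We can compute an integer $U$ of polynomial length that exceeds all their absolute values.

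The function $\Phi=\sum_{i=1}^{k+1}U^{k+1-i}\varphi_i$ is therefore nondecreasing along the directions. It is nonnegative at the base points, and vanishes at one of them iff all $\varphi_i$ do. Hence $\min_S\Phi=0$ iff $S_{k+1}\ne\emptyset$. This proves the first statement.

For the second, take a chain of $k'$ elements and one element incomparable to all of them. This order has a single block. Give the extra element the class $\{-a_0\}$, which has one constraint. □

Several questions remain. Theorems 2 and 3 determine the exponent of $n$, but not the logarithmic factors or the best dependence of the constant on $\kappa$. Our lower bound concerns linear descriptions, and we do not know whether semidefinite descriptions of $\Omega$ can have a smaller exponent. Finally, the lower bound is a worst case over all capacities with a given pattern. Particular capacities can be easier, and it would be useful to have a finer parameter that also accounts for their arithmetic.
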